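# SafeReturn: A Sharp Threshold for Globally Optimal Safe Robot Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** GoSafe optimizes the policy of an unknown dynamical system without violating safety constraints, and uses backup policies to leave the initial safe region. It reaches a new region only through a trajectory that stays forever among states where a known policy is safe. We show that it is enough if the trajectory can eventually be steered back. Our model-free algorithm, SafeReturn, is safe with high probability and near-optimal over a set that contains that of GoSafe and can be strictly larger. We also determine how far such a guarantee can go, through a *return margin* attached to each policy. Given a bound on the settling time, SafeReturn certifies every policy of positive margin, without monitoring the state. Under conservative prior bounds, no safe learner can certify a policy of negative margin, even if it knows the dynamics.

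## I. Introduction

A robot that tunes its controller on hardware must stay safe in every trial. SafeOpt [3], [4] achieves this by taking small steps from a safe policy, and so remains in one safe region of the parameter space. GoSafe, by Baumann, Marco, Turchetta, and Trimpe [1], also varies the initial condition. It learns from which states its known policies are safe, tries other policies, and interrupts them before they leave those states. Its main theorem gives $\epsilon$-optimality within the resulting set $\bar R_\epsilon(S_0)$.

This set can miss simple optima. Suppose a robot should circle a pillar, and its only known policy drives straight home. Behind the pillar that backup would crash, so every attempt to circle is interrupted. The lap can nevertheless be learned safely from its end. We place the robot just before home, let it circle briefly, and then drive home. We then move the start backward and lengthen the circling phase. Each trial is close to the previous one, and after finitely many trials the whole lap is verified.

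**Contributions.** We turn this observation into an algorithm, SafeReturn, and prove the following.

- It is safe, stops after an explicit number of experiments, and is $\epsilon$-optimal over a set containing $\bar R_\epsilon(S_0)$ (Theorems 1 and 2, Proposition 1). It needs no kernel assumption, and it tolerates unstable candidate policies.
- It finds a strictly safe global optimum whenever the limit set of the optimal trajectory can be steered back to an initial safe trajectory (Corollary 1). This covers regulation and periodic tasks.
- Its reach is maximal: the sign of the return margin decides whether a policy can be learned safely (Theorem 3).

The enlargement uses one regularity assumption absent from [1], a Lipschitz bound on the instantaneous constraints. Section V shows that this assumption cannot be dropped.

**Related work.** The closest results are [1] and its successor GoSafeOpt [2]. The latter needs no choice of initial conditions and scales to larger systems, but it also stops a trial once no single known policy is certified at the current state. Other refinements of SafeOpt improve the sampling rule [5], [6] or base safety on Lipschitz bounds alone [7], as we do. They treat an experiment as a black box with one fixed parameter.

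Model-based methods have finite-time guarantees over the safe policies path-connected to the initial ones [8], [9]. Yang et al. [10] allow arbitrary initial states and describe the outcome of exploration as an equilibrium between a model and a feasible zone. Saligrama [11] bounds adaptation through the information that safe actions reveal. Our algorithm builds no model, and our threshold comes with a converse for each individual system.

Several ingredients are borrowed. The ability to return is a standard safety requirement in Markov decision processes [12], [13] and in shielding [14]. Controllers are chained backward from a goal in [15], [16], and start states are moved backward in reverse curricula [17]. Our expansion step is that of [3], and our monitored trial is that of [1]. The new parts are the safe verification of such chains from scalar measurements and the proof that they exhaust what can be learned.

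## II. Problem Setting

A finite set $\mathcal A$ of policy parameters defines unknown closed loops

$$\dot x=z(x,\pi(x;a))=:z_a(x).$$

Their flows $\phi_a^t$, $t\ge0$, map a compact set $\mathcal X\subset\mathbb R^\ell$ into itself. We fix any norm and let $D>0$ be the diameter of $\mathcal X$. The constraints $\bar g_1,\dots,\bar g_q:\mathcal X\to\mathbb R$ are unknown. Put

$$\bar g=\min_i\bar g_i,\qquad g^T(a,x)=\inf_{0\le t\le T}\bar g(\phi_a^tx),\qquad g(a,x)=\inf_{t\ge0}\bar g(\phi_a^tx).$$

For an unknown reward $f$ and a nominal state $x_0$, we want to solve

$$\max_{a\in\mathcal A}f(a,x_0)\quad\text{subject to}\quad g(a,x_0)\ge0.\tag{1}$$

An *experiment* starts at a state chosen by the learner and switches between policies finitely often. Its *value* is $\inf_t\bar g(x(t))$, and it is *safe* if this value is nonnegative. It reports $\inf_t\bar g_i(x(t))$ for each $i$ and, if there was no switch, the reward. Each report has additive noise that is $\sigma$-sub-Gaussian given the past, where $\sigma>0$.

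**Assumption 1.** A set $\mathcal B\subseteq\mathcal A$ and constants $L_{\rm a},L_{\rm x}>0$ are known such that, for $s=(a,x)$ and $s'=(a',x')$ in $\mathcal B\times\mathcal X$,

$$|g(s)-g(s')|\le d(s,s'):=L_{\rm a}\|a-a'\|+L_{\rm x}\|x-x'\|.$$

We are given a finite seed $S_0\subseteq\mathcal B\times\mathcal X$ that contains a pair $(a_0,x_0)$ and on which $g>0$.

**Assumption 2.** Each $z_a$ is $L_{\rm z}$-Lipschitz and each $\bar g_i$ is $\bar L$-Lipschitz, for known $L_{\rm z},\bar L>0$.

In [1], Assumption 1 is made with $\mathcal B=\mathcal A$, and the dynamics are Lipschitz. The bound $\bar L$ is our addition. It equals one when $\bar g_i$ is a distance to an obstacle.

The analysis in [1] treats a trial as monitored for all time, whereas its pseudocode stops at a time $T$. We cover both cases. Call $T\in(0,\infty)$ a *$\rho$-horizon* if $g^T\le g+\rho$ on $\mathcal A\times\mathcal X$. If $\mathcal B=\mathcal A$, one exists for every $\rho>0$ by Dini's theorem, since the continuous functions $g^T$ decrease to the continuous function $g$. Our algorithm either is given such a horizon, or is given $T=\infty$ and monitors the state as in [1].

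## III. Preliminaries

**Confidence bounds.** Fix an accuracy $\alpha>0$ and an integer $r$. To *evaluate* an experiment $v$ of value $G(v)$, we repeat it $r$ times and average the reports for each constraint. Let $l(v)$ be the smallest average minus $\alpha/2$. The evaluation is *accurate* if each average is within $\alpha/2$ of its noise-free value. Then

$$G(v)-\alpha\le l(v)\le G(v).\tag{2}$$

**Safe expansion.** Let $V$ be a finite family of experiments whose value is 1-Lipschitz for a known metric $\Delta$. The routine $\mathrm{Expand}(V,\Delta,V_0)$ first *admits* the elements of $V_0\subseteq V$. It evaluates each admitted $v$ once and admits every $v'\in V$ with $\Delta(v,v')\le l(v)$. It stops when all admitted experiments have been evaluated.

**GoSafe.** Let $\mathcal X_\nu\subseteq\mathcal X$ be a finite grid whose nearest-point map satisfies $\|x-[x]_\nu\|\le\nu$. For a set $S$ of pairs, let $\operatorname{pr}S$ be the set of its states. For $S\subseteq\mathcal A\times\mathcal X_\nu$, the border $\partial S$ consists of the $y\in\operatorname{pr}S$ for which some $x\in\mathcal X$ has $\|x-y\|<2\nu$ and $[x]_\nu\notin\operatorname{pr}S$. The operators of [1] are

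$$R^{\rm c}_\epsilon(S)=S\cup\{s'\in\mathcal A\times\mathcal X_\nu:\ g(s)-d(s,s')\ge\epsilon+L_{\rm x}\nu\text{ for some }s\in S\},$$

$$R_\epsilon(S)=R^{\rm c}_\epsilon(S)\cup\{(a,x):\ x\in\operatorname{pr}S,\ [\phi_a^tx]_\nu\notin\partial R^{\rm c}_\epsilon(S)\text{ for all }t\ge0\}.$$

The set $\bar R_\epsilon(S_0)$ is the union of the iterates of $R_\epsilon$ on $S_0$. Theorems 1 and 2 of [1] assume that $g>L_{\rm x}\nu$ on $S_0$ and that the unknown functions have bounded norm in a reproducing kernel Hilbert space. They state that, with high probability, GoSafe is safe and converges to an $\epsilon$-optimum within $\bar R_\epsilon(S_0)$.

## IV. Safe Optimization with Return Plans

We replace backup policies by *plans*. A plan $p=(a_1,t_1;\dots;a_j,t_j;b)$ runs $a_1$ for time $t_1\ge0$, then $a_2$ for time $t_2\ge0$, and so on, and finally runs $b\in\mathcal B$ forever. The $j\ge0$ finite phases are its *legs*, and $|p|=\sum_it_i$. If the legs lead from $x$ to $y$, the plan *hands over* at $(b,y)$.

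Write $G(p,x)$ for the value of $p$ started at $x$, and $(a,t;p)$ for $p$ with one leg put in front. Then

$$G((a,t;p),x)=\min\{g^t(a,x),\ G(p,\phi_a^tx)\}.\tag{3}$$

### A. Optimization Framework

SafeReturn maintains a set $S$ of certified pairs and repeats three stages.

- **S1** enlarges $S$ by small steps in parameter and state.
- **S2** builds plans that lead back to $S$, one leg at a time.
- **S3** uses these plans to test new policies.

**Set definitions.** The inputs are $\epsilon>0$, $\delta\in(0,1)$, the horizon $T\in(0,\infty]$, a budget of $k\ge0$ legs of duration at most $\tau>0$, and a finite set $\mathcal X_\circ$ with $\operatorname{pr}S_0\subseteq\mathcal X_\circ\subseteq\mathcal X$. Let $T_*=T$ if $T<\infty$ and $T_*=0$ otherwise. Put

$$\alpha=\frac{\epsilon}{6(k+2)},\qquad M=L_{\rm z}D,\qquad \Lambda=\max\{L_{\rm x},\bar L\}\,e^{L_{\rm z}(k\tau+T_*)},\qquad \mu=\frac{\alpha}{2\Lambda}.$$

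Choose a $\mu$-net $\mathcal X_\mu\subseteq\mathcal X$ that contains $\mathcal X_\circ$ and has size $N\le|\mathcal X_\circ|+(1+2D/\mu)^\ell$. For $\theta\in\{\tau,T_*\}$, let $\mathcal T_\theta$ be a grid of $[0,\theta]$ that contains both endpoints and has spacing at most $\alpha/(\Lambda M)$. We take it to have at most $n=2+\lfloor\Lambda M\max\{\tau,T_*\}/\alpha\rfloor$ points. Nearest grid points are written $[x]$ and $[t]$, with a fixed rule for ties.

The routine $\mathrm{Slide}(a,p,y,\theta)$ is Expand with

$$V=\mathcal X_\mu\times\mathcal T_\theta,\qquad\Delta=\Lambda\big(\|x-x'\|+M|t-t'|\big),\qquad V_0=\{(y,0)\}.$$

Here $(x,t)$ stands for the plan $(a,t;p)$ started at $x$. The first experiment is thus the plan $p$ started at $y$.

**S1.** Run Expand with $V=\mathcal B\times\mathcal X_\mu$, $\Delta=d$, and $V_0=S\cap V$. Add the admitted pairs to $S$. For each $y\in\mathcal X_\mu$, let $l_0(y)$ be the largest bound $l$ of an admitted pair with state $y$, and let $p_0(y)$ be its policy. A maximum over no experiments is $-\infty$.

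**S2.** For $j=1,\dots,k$, call $\mathrm{Slide}(a,p_{j-1}(y),y,\tau)$ for all $a\in\mathcal A$ and all $y$ with $l_{j-1}(y)>-\infty$. Among the experiments admitted in these calls that start at $x$, take one with the largest bound. Store its bound as $l_j(x)$ and its plan as $p_j(x)$.

**S3.** If $T<\infty$, call $\mathrm{Slide}(a,p_k(y),y,T)$ for all $a\in\mathcal A$ and all $y$ with $l_k(y)>-\infty$. Whenever $(x,T)$ is admitted and its bound is at least $\epsilon/2$, add $(a,x)$ to $S$.

If $T=\infty$, define

$$U=\{x'\in\mathcal X:\ l_k(y)>\Lambda\|x'-y\|\text{ for some }y\in\mathcal X_\mu\}.$$

Run each $(a,x)\notin S$ with $x\in\mathcal X_\mu\cap U$ once. At the first state $x'\notin U$, switch to a plan $p_k(y)$ with $l_k(y)\ge\Lambda\|x'-y\|$. If the trajectory never leaves $U$, add $(a,x)$ to $S$.

**Algorithm 1 (SafeReturn).**

1. Set $S\gets S_0$.
2. Run a *round*, consisting of S1, S2, and S3. Repeat until S3 adds no new pair.
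3. For each $(a,x_0)\in S$, average $r$ measurements of $f(a,x_0)$.
4. Return the policy $\hat a$ with the largest average.

For $T<\infty$, all switching times are fixed before an experiment begins, and the learner never observes the state.

### B. Theoretical Guarantees

Assumptions 1 and 2 are in force throughout. We outline the arguments here and give complete proofs in the appendix.

**Theorem 1 (safety).** *Let $T$ be an $\epsilon/2$-horizon or $T=\infty$. Set*

$$E=(k+3)|\mathcal A|^2N^3n,\qquad r=\big\lceil8\sigma^2\alpha^{-2}\ln(2qE/\delta)\big\rceil.$$

*SafeReturn stops after at most $rE$ experiments. With probability at least $1-\delta$, all evaluations are accurate. On that event, every experiment is safe and $g\ge0$ on $S$.*

*Proof outline.* Each call of Expand starts from safe experiments and takes steps no longer than their values. A pair added in S3 either has $g^T\ge\epsilon/2$ or has its whole trajectory in $U$. See Appendix A.

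We next define the set over which SafeReturn is optimal. For a level $c\in\mathbb R$ and $H\subseteq\mathcal A\times\mathcal X$, let $W_c(H)$ be the set of states from which some plan within the budget $(k,\tau)$ has value at least $c$ and hands over in $H$. Let $H_c^T(k,\tau)$ be the smallest set $H\supseteq S_0$ closed under two rules.

- **(R1)** If $s,s'\in\mathcal B\times\mathcal X$, $s\in H$, and $g(s)-d(s,s')\ge c$, then $s'\in H$.
- **(R2)** If $g(a,x)\ge c$ and $\phi_a^Tx\in W_c(H)$, then $(a,x)\in H$.

For $T=\infty$, the second condition in (R2) means that $x\in\mathcal X_\circ$ and $\phi_a^tx\in W_c(H)$ for all $t\ge0$. The smallest set exists because closure under these rules is preserved by intersections.

For $T<\infty$, let $H_c^T$ be defined in the same way with no budget on plans. The *return margin* of a policy is

$$m(a)=\inf_{0<T<\infty}\ \sup\{c:(a,x_0)\in H_c^T\}.$$

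It depends on the system and on the data of Assumption 1. It does not depend on a grid, a horizon, or the bounds $L_{\rm z}$ and $\bar L$.

**Theorem 2 (optimality).** *On the event of Theorem 1, every pair $(a,x_0)\in H_\epsilon^T(k,\tau)$ belongs to the final set $S$, and*

$$f(\hat a,x_0)\ \ge\ \max\{f(a,x_0):(a,x_0)\in H_\epsilon^T(k,\tau)\}-\epsilon.$$

*If $T<\infty$ and $k,\tau$ are large enough, this covers every policy with $m(a)>\epsilon$.*

*Proof outline.* The tails of a safe trajectory form a continuous path of safe experiments, which Slide follows backward. Hence the final set $S$ is closed under (R1) and (R2) up to rounding. See Appendix B.

The guarantee of [1] is contained in this one.

**Proposition 1.** *Let $\mathcal B=\mathcal A$, $\mathcal X_\circ=\mathcal X_\nu$, and $0<c\le\min\{\epsilon,\ \min_{S_0}g-L_{\rm x}\nu\}$. Then $\bar R_\epsilon(S_0)\subseteq H_c^T(k,\tau)$ for all $T\in(0,\infty]$, $k\ge0$, and $\tau>0$.*

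Thus SafeReturn, run with tolerance $c$, covers every policy that GoSafe covers. For $k=0$ and $T=\infty$ it never calls Slide, and the proofs hold with $\Lambda=L_{\rm x}$ and $n=1$. Recovering the guarantee of [1] therefore needs neither $\bar L$, nor the value of $L_{\rm z}$, nor a kernel.

We now give conditions for global optimality. Let $O$ be the set of states at distance less than $g(s)/L_{\rm x}$ from the trajectory of some $s\in S_0$. Call a state *recoverable* if finitely many legs, possibly none, lead from it into $O$ with $\bar g>0$ along the way.

**Corollary 1.** *Let $g(a,x_0)>0$, and let $\Omega$ be the set of limit points of $\phi_a^tx_0$ as $t\to\infty$.*

1. *If one point of $\Omega$ is recoverable, then $m(a)>0$.*
2. *If all points of $\Omega$ are recoverable, there are $c>0$, $k$, and $\tau$ such that $(a,x_0)\in H_c^T(k,\tau)$ for all $T\in(0,\infty]$.*

*If such an $a$ solves (1), SafeReturn is globally $\epsilon$-optimal for small enough $\epsilon$ and a large enough budget. In case 1 this uses a finite $\epsilon/2$-horizon.*

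The next theorem shows that the margin condition cannot be weakened.

**Theorem 3 (converse).** *Consider any system with $\mathcal B=\mathcal A$ and $\bar g<0$ on the boundary of $\mathcal X$. There is a twin system, which differs only in having other Lipschitz constraints $\bar g_i'$, with two properties.*

1. *The twin satisfies Assumption 1 with the same $\mathcal B,S_0,L_{\rm a},L_{\rm x}$. There is a $T_0$ such that, for all $\rho$, every $\rho$-horizon $T\ge T_0$ of the original system is a $\rho$-horizon of the twin.*
2. *Suppose that on the twin, with probability at least $1-\delta$, a learner runs only safe experiments and returns no unsafe policy. Then on the original system it returns a policy with $m(a)<0$ with probability at most $\delta$.*

*This holds even if the learner knows $z$ and $f$, runs any number of experiments, and observes the state and all constraint values along its trajectories exactly.*

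*Proof outline.* We lower the constraints away from the set of states that admit a return plan. Safe experiments on the twin never leave that set, so they cannot distinguish the two systems. See Appendix C.

Theorems 2 and 3 together give a sharp threshold. A policy with $m(a)>0$ can be certified however conservative the bounds $L_{\rm z}$, $\bar L$, and $T<\infty$ are. A policy with $m(a)<0$ cannot be certified once $\bar L$ and $T$ are conservative enough to include the twin.

Subtracting a constant from all $\bar g_i$ lowers each $m(a)$ by that constant. The undecided case $m(a)=0$ therefore occurs for at most $|\mathcal A|$ values of the safety threshold. Theorem 3 does not rule out gains from prior knowledge that excludes the twin, such as a tight $\bar L$ or a kernel bound.

### C. Practical Implementation

**Choosing the budget.** Fix $\epsilon$ and a finite $\epsilon/2$-horizon. For $j=1,2,\dots$, run Algorithm 1 with $k=\tau=j$ and failure probability $2^{-j}\delta$. With probability at least $1-\delta$, all runs are safe and all but finitely many outputs are $\epsilon$-optimal among the policies with $m(a)>\epsilon$.

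**Finite observation time.** If $T$ is an $\alpha/2$-horizon, the constraints need only be recorded until time $T$ after the handover. This raises the measured value by at most $\alpha/2$. Using $4r$ repetitions and subtracting $3\alpha/4$ instead of $\alpha/2$ restores (2) with the same probability.

**Cost.** The bound $rE$ is polynomial in $|\mathcal A|$ and $1/\epsilon$, but exponential in $\ell$ and in $L_{\rm z}(k\tau+T_*)$. We do not claim that it is optimal. Like [1] and unlike [2], the method requires a free choice of initial conditions.

## V. Evaluation

We evaluate the guarantees on three systems that can be analyzed exactly. In each, $S_0=\{(a_0,x_0)\}$.

**Circling a pillar.** Let $\mathcal X$ be the Euclidean disc of radius 3 about the origin, with points $x=(v,w)$ and $x_0=(2,0)$. Let $\mathcal A=\mathcal B=\{0,1\}$, $a_0=0$, and

$$z_0(x)=x_0-x,\qquad z_1(x)=(-w,v),\qquad\bar g(x)=\|x\|-1,\qquad f(a,\cdot)=a.$$

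Then $g(1,x)=\|x\|-1$, and $g(0,x)+1$ is the distance from the origin to the segment joining $x$ and $x_0$. Our assumptions hold with $L_{\rm x}=L_{\rm z}=\bar L=1$ and $L_{\rm a}=3$. The state $(-3,0)$ shows that no smaller $L_{\rm a}$ is valid. Moreover, $g^T-g\le5e^{-T}$.

Since $g(0,\cdot)\le1$, the operator $R^{\rm c}_\epsilon$ never passes from policy 0 to policy 1. By the proof of Proposition 1, the first pair with policy 1 added by $R_\epsilon$ would have its whole trajectory in $\{g(0,\cdot)>0\}$. But every trajectory of policy 1 meets the half-line $\{v\le0,\ w=0\}$, where $g(0,\cdot)=-1$. Hence $\bar R_\epsilon(S_0)$ contains only policy 0, for every $\epsilon$ and every grid. The boundary condition of GoSafeOpt interrupts policy 1 for the same reason.

In contrast, each state $\phi_1^tx_0$ returns to $x_0$ by one leg of duration at most $2\pi$, along which $\bar g=1$. Thus $(1,x_0)\in H_1^T(1,2\pi)$ for all $T$. For any $\epsilon<1$, SafeReturn with this budget obtains the optimal reward 1, whereas GoSafe obtains 0.

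This example also shows that a regularity assumption on $\bar g$ is needed. Let $\bar g'=g(0,\cdot)$ where this function is negative, and $\bar g'=\bar g$ elsewhere. Then $g(0,\cdot)\le\bar g'\le\bar g$. Since $g(0,\cdot)$ is nondecreasing along policy 0, we get $g'(0,\cdot)=g(0,\cdot)$, while $g'(1,\cdot)\equiv-1$. So Assumption 1 holds with the same constants, and experiments that are safe for $\bar g'$ give the same data in both systems. By the coupling at the end of Appendix C, a learner that assumes no regularity of $\bar g$ returns policy 1 with probability at most $\delta$.

**Linear output feedback.** Let $\dot x=F_ax$ be the closed loop of a linear plant with gain $a$. The stabilizing gains can form several components [18]. Take $\bar g(x)=\max\{1-\|x\|,-1\}$. To make the ball of radius 3 invariant, multiply the field by a Lipschitz cutoff that is one for $\|x\|\le2$ and zero for $\|x\|=3$. This does not change $g$.

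If some $F_a$ has an eigenvalue with positive real part, then $g(a,0)=1$ while $g(a,x)=-1$ for arbitrarily small $x$. The Lipschitz hypothesis of [1] then fails. Ours holds with $\mathcal B=\{a_0\}$ and $L_{\rm x}=\sup_{t\ge0}\|e^{F_{a_0}t}\|$, provided $F_{a_0}$ is Hurwitz and $g(a_0,x_0)>0$.

Every stabilizing gain with $g(a,x_0)>0$ has $\Omega=\{0\}\subset O$. By Corollary 1, SafeReturn with $T=\infty$, small $\epsilon$, and a large budget is $\epsilon$-optimal among all such gains in $\mathcal A$, whichever component they lie in.

**A point of no return.** Let $\mathcal X=[-2,2]^2$, $x_0=(0,0)$, $\mathcal A=\mathcal B=\{0,1\}$, $a_0=0$, and

$$z_0=(1-v,0),\qquad z_1=(0,1-w),\qquad\bar g=\tfrac32-\max\{v+w,|v|,|w|\}.$$

The flows are nonexpansive, so $g$ is Lipschitz. Both policies have $g(a,x_0)=1/2$.

Fix $c>-1/2$ and $T$ with $3e^{-T}<c+1/2$. Comparing the policies at $(0,1)$ gives $L_{\rm a}\ge1$. Since $g\le1/2$, rule (R1) cannot leave $\{0\}\times\mathcal X$. After running policy 1 for time $T$ we have $w\ge1-3e^{-T}$, and both policies preserve this inequality. Any later handover to policy 0 has value at most $1/2-w<c$, so (R2) cannot leave $\{0\}\times\mathcal X$ either.

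Thus $m(1)\le-1/2$. Policy 1 is strictly safe, yet it cannot be learned in the sense of Theorem 3.

## VI. Conclusions

A policy can be verified safely even if its trajectory leaves every state at which a known policy is safe. It suffices that a chain of policies leads back. SafeReturn finds such chains from noisy scalar measurements and so extends the optimality guarantee of GoSafe. With a known horizon and conservative Lipschitz bounds, the sign of the return margin determines what can be learned. The optimal number of experiments remains open, as does the exact threshold when no horizon is known.

## Appendix

We begin with three facts used in several proofs.

**Lemma 1.**

1. *$\|z_a\|\le M$ on $\mathcal X$.*
2. *If $|p|\le k\tau+T_*$, then $G(p,\cdot)$ is $\Lambda$-Lipschitz.*
3. *In every call of Slide, the map $(x,t)\mapsto G((a,t;p),x)$ is 1-Lipschitz for $\Delta$ on $\mathcal X\times[0,\theta]$.*

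*Proof.* The vector $(\phi_a^tx-x)/t$ is an average of values of $z_a$, so it lies within $L_{\rm z}D$ of $z_a(x)$. It tends to zero as $t\to\infty$, which proves part 1.

By Grönwall's inequality, the trajectories of $p$ from $x$ and $x'$ stay within $e^{L_{\rm z}|p|}\|x-x'\|$ of each other until the handover. Part 2 follows because

$$G(p,x)=\min\Big\{\min_{t\le|p|}\bar g(x(t)),\ g\big(b,x(|p|)\big)\Big\}.$$

In every call we have $\theta+|p|\le k\tau+T_*$, so part 2 controls the dependence on $x$. By parts 1 and 2, both terms in (3) are $\Lambda M$-Lipschitz in $t$. ∎

**Lemma 2.** *Suppose that the experiments in $V_0$ are safe and that all evaluations are accurate. Then Expand admits only safe experiments. If $v$ is admitted and $G(v)\ge\alpha+\Delta(v,v')$, then $v'$ is admitted.*

*Proof.* If $v$ causes $v'$ to be admitted, then $G(v')\ge G(v)-\Delta(v,v')\ge l(v)-\Delta(v,v')\ge0$. The second claim follows from $l(v)\ge G(v)-\alpha$. ∎

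**Lemma 3.** *Let $H$ be closed under (R1) at level $c$. If $(b,x)\in H$, $b\in\mathcal B$, and $g(b,x)>c$, then $(b,\phi_b^tx)\in H$ for all $t\ge0$.*

*Proof.* The function $t\mapsto g(b,\phi_b^tx)$ is nondecreasing. By Lemma 1, rule (R1) therefore applies along the trajectory in time steps of length at most $(g(b,x)-c)/(L_{\rm x}M)$. ∎

### A. Extended Proof of Theorem 1

*Number of experiments.* Every round but the last enlarges the nonempty set $S\subseteq\mathcal A\times\mathcal X_\mu$. There are thus at most $|\mathcal A|N$ rounds. In one round, S1 makes at most $|\mathcal A|N$ evaluations. Each of the $k$ layers of S2 makes at most $|\mathcal A|N\cdot Nn$, and the same bound holds for the evaluations or monitored trials of S3. There are at most $|\mathcal A|$ reward evaluations at the end. The total is at most

$$|\mathcal A|N\cdot(k+2)|\mathcal A|N^2n+|\mathcal A|\le E,$$

whatever the noise. Each uses at most $r$ experiments.

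*Accuracy.* Given the past, an average of $r$ fresh reports errs by more than $\alpha/2$ with probability at most $2e^{-r\alpha^2/(8\sigma^2)}\le\delta/(qE)$. There are at most $qE$ averages, including those of the reward. All are therefore accurate with probability at least $1-\delta$. We work on this event.

*Safety.* Suppose that $g\ge0$ on $S$ at the start of a round, as holds for $S_0$. By Lemma 2, S1 runs and adds only safe pairs. Each call of Slide starts from an experiment admitted earlier in the round. By Lemmas 1 and 2 and induction over the layers, all experiments admitted by Slide are safe.

If $T<\infty$ and S3 adds $(a,x)$, then (2) and (3) give $g^T(a,x)\ge\epsilon/2$. Since $T$ is an $\epsilon/2$-horizon, $g(a,x)\ge0$.

If $T=\infty$, the set $U$ is a finite union of relatively open balls. Each $x'$ in its closure therefore has a $y$ with $l_k(y)\ge\Lambda\|x'-y\|$. For any such $y$,

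$$\bar g(x')\ge G(p_k(y),x')\ge l_k(y)-\Lambda\|x'-y\|\ge0.$$

A monitored trial stays in the closure of $U$ up to and including its first exit. It is thus safe until then, and the plan it switches to exists and is safe. If it never exits, then $g(a,x)\ge0$.

In both cases $g\ge0$ on $S$ at the end of the round, which completes the induction. ∎

### B. Extended Proofs of Theorem 2, Proposition 1, and Corollary 1

We remain on the event that all evaluations are accurate. The main step is that Slide can follow a safe leg backward.

**Lemma 4.** *Let $x\in\mathcal X$, $t\in[0,\theta]$, and $y=\phi_a^tx$. Suppose that $G((a,t;p),x)\ge\lambda\ge5\alpha$. Then a call $\mathrm{Slide}(a,p,[y],\theta)$ admits $([x],[t])$ and gives it a bound of at least $\lambda-2\alpha$.*

*Proof.* Consider the continuous path

$$\gamma(u)=(\phi_a^{t-u}x,\ u),\qquad0\le u\le t,$$

from $(y,0)$ to $(x,t)$. The trajectory of the experiment $\gamma(u)$ is a tail of that of $\gamma(t)$, so its value is at least $\lambda$.

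Choose $0=u_0\le\dots\le u_J=t$ such that consecutive points $\gamma(u_i)$ are at $\Delta$-distance at most $\alpha$. Round each $\gamma(u_i)$ to a grid point $v_i$. Rounding moves it by at most $\Lambda\mu+\alpha/2=\alpha$. Hence $v_i$ has value at least $\lambda-\alpha\ge4\alpha$, and $\Delta(v_i,v_{i+1})\le3\alpha$.

The point $v_0=([y],0)$ is admitted, so Lemma 2 shows that all $v_i$ are. By (2), $v_J=([x],[t])$ receives a bound of at least $\lambda-2\alpha$. ∎

From now on, $l_j$ and $p_j$ refer to the last round and $S$ is the final set. The last S3 added nothing, so the last S1 admitted exactly the pairs in $S\cap(\mathcal B\times\mathcal X_\mu)$. Define

$$C=\{(a,x)\in\mathcal A\times\mathcal X:(a,[x])\in S\}.$$

**Lemma 5.** *Suppose a plan with $j\le k$ legs of duration at most $\tau$, started at $x$, has value at least $\epsilon$ and hands over in $C$. Then $l_j([x])\ge\epsilon-3(j+1)\alpha$.*

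*Proof.* For $j=0$, the plan is a policy $b\in\mathcal B$ with $(b,[x])\in S$. Hence

$$l_0([x])\ge g(b,[x])-\alpha\ge\epsilon-3\alpha/2.$$

For $j\ge1$, write the plan as $(a,t;p')$ and let $y=\phi_a^tx$. The induction hypothesis applies to $p'$ at $y$ and gives $l_{j-1}([y])\ge\epsilon-3j\alpha$. By (2) and Lemma 1, the stored plan $p=p_{j-1}([y])$ satisfies

$$G(p,y)\ge\epsilon-3j\alpha-\Lambda\mu\ge\lambda:=\epsilon-(3j+1)\alpha.$$

Also $g^t(a,x)\ge\epsilon$, so (3) gives $G((a,t;p),x)\ge\lambda$. Since $\epsilon=6(k+2)\alpha$, we have $\lambda\ge5\alpha$. Layer $j$ calls $\mathrm{Slide}(a,p,[y],\tau)$, and Lemma 4 yields $l_j([x])\ge\lambda-2\alpha$. ∎

Padding plans with legs of duration zero, we obtain

$$l_k([y])\ge\epsilon-3(k+1)\alpha\qquad\text{for all }y\in W_\epsilon(C).\tag{4}$$

*Proof of Theorem 2.* We have $S_0\subseteq C$, since the seed states are grid points. We show that $C$ is closed under both rules at level $\epsilon$.

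For (R1), let $s\in C$ and $g(s)-d(s,s')\ge\epsilon$. Write $[s]$ and $[s']$ for the pairs with rounded states. Then

$$g([s])-d([s],[s'])\ge\epsilon-3L_{\rm x}\mu\ge\epsilon-3\alpha/2\ge\alpha.$$

By Lemma 2, the last S1 admitted $[s']$. Hence $s'\in C$.

For (R2) with $T<\infty$, let $g(a,x)\ge\epsilon$ and $y=\phi_a^Tx\in W_\epsilon(C)$. By (2), (3), (4), and Lemma 1,

$$G\big((a,T;p_k([y])),x\big)\ge\epsilon-(3k+4)\alpha\ge5\alpha.$$

By Lemma 4, S3 admits $([x],T)$ with a bound of at least $\epsilon-3(k+2)\alpha=\epsilon/2$. Thus $(a,[x])\in S$.

For (R2) with $T=\infty$, inequality (4) gives $l_k([y])>\Lambda\mu$ for $y\in W_\epsilon(C)$. Hence $W_\epsilon(C)\subseteq U$. A pair that meets the conditions of (R2) starts on the grid and never leaves $U$. If it were not in $S$, the last S3 would have added it.

It follows that $H_\epsilon^T(k,\tau)\subseteq C$. Since $[x_0]=x_0$, the first claim holds. The reward averages err by at most $\alpha/2$, so $\hat a$ is within $\alpha\le\epsilon$ of the best policy certified at $x_0$.

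Finally, let $T<\infty$. Each application of a rule uses one pair of $H$ and at most one plan. The increasing union $\bigcup_jH_\epsilon^T(j,j)$ is therefore closed under the rules without budget, and so it equals $H_\epsilon^T$. If $m(a)>\epsilon$, then $(a,x_0)\in H_c^T\subseteq H_\epsilon^T$ for some $c>\epsilon$. As $\mathcal A$ is finite, one budget serves all such policies. ∎

*Proof of Proposition 1.* Put $H=H_c^T(k,\tau)$. Call $S\subseteq\mathcal A\times\mathcal X_\nu$ *good* if $S\subseteq H$ and each $y\in\operatorname{pr}S$ has a pair $(b,y)\in S$ with $g(b,y)\ge c+L_{\rm x}\nu$. The seed is good by the choice of $c$. It suffices to show that $R_\epsilon$ preserves goodness.

Let $S$ be good and $S'=R_\epsilon^{\rm c}(S)$. Each pair in $S'\setminus S$ lies in $H$ by (R1) and has $g\ge\epsilon+L_{\rm x}\nu$ by Assumption 1. So $S'$ is good.

Now let $(a,x)\in R_\epsilon(S)\setminus S'$ and $x(t)=\phi_a^tx$. By definition, $[x(t)]_\nu$ is never in $\partial S'$. Suppose that $[x(t)]_\nu\in\operatorname{pr}S'$, as holds at $t=0$. For $t\le t'\le t+\nu/(2M)$ we have $\|x(t')-[x(t)]_\nu\|<2\nu$, so $[x(t')]_\nu\in\operatorname{pr}S'$. By induction this holds at all times.

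For each $t$ there is thus a pair $(b,[x(t)]_\nu)\in S'$ of value at least $c+L_{\rm x}\nu$. It follows that $(b,x(t))\in H$ by (R1), and that $\bar g(x(t))\ge g(b,x(t))\ge c$. Hence $x(t)\in W_c(H)$ for all $t$, and $g(a,x)\ge c$. Rule (R2) gives $(a,x)\in H$. Since $x\in\operatorname{pr}S$, the pair adds no new state, and $R_\epsilon(S)$ is good. ∎

*Proof of Corollary 1.* We first show that each recoverable state has a relative neighborhood $Y$ and parameters $c>0$, $k$, $\tau$ such that

$$Y\subseteq W_c\big(H_c^T(k,\tau)\big)\qquad\text{for all }T\in(0,\infty].\tag{5}$$

Fix legs that recover the state, and a budget that allows them. They end at distance less than $g(b,y_0)/L_{\rm x}$ from a point $y_1$ on the trajectory of some $(b,y_0)\in S_0$. By continuity, there are $Y$ and $c>0$ such that, from every state in $Y$, these legs keep $\bar g\ge c$ and end at a state $y$ with

$$g(b,y_0)-L_{\rm x}\|y-y_1\|>c.$$

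Lemma 3 puts $(b,y_1)$ in $H_c^T(k,\tau)$, and $g(b,y_1)\ge g(b,y_0)$. So $(b,y)$ lies in this set by (R1), and $g(b,y)\ge c$. This proves (5). The inclusion persists when $c$ decreases or the budget grows, so we may assume $c\le g(a,x_0)$.

For part 1, apply (5) to a recoverable limit point. For each finite $T$, the trajectory visits $Y$ at some time $t\ge T$. Putting the leg $(a,t-T)$ in front shows that $\phi_a^Tx_0\in W_c(H_c^T)$, where plans have no budget. By (R2), $(a,x_0)\in H_c^T$ for all finite $T$, so $m(a)\ge c$.

For part 2, the recoverable states form a relatively open set containing $\Omega$. By compactness, the trajectory eventually stays in this set. Since $g(a,x_0)>0$, its earlier states are recoverable too. The closure of the trajectory is thus a compact set of recoverable states. Cover it by finitely many neighborhoods as in (5), and take the smallest $c$ and the largest $k$ and $\tau$. Then (R2) applies to $(a,x_0)$ for every $T\in(0,\infty]$.

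The last claim follows from Theorem 2. ∎

### C. Extended Proof of Theorem 3

In this subsection, plans have no budget. The set $H_c^T$ shrinks as $c$ increases. It also shrinks as $T$ increases: if $g(a,x)\ge c$ and $\phi_a^{T'}x\in W_c(H)$ with $T'\ge T$, then one more leg shows that $\phi_a^Tx\in W_c(H)$.

Since $\mathcal A$ is finite, we can therefore fix $T_0<\infty$ and $c=-2\eta<0$ with two properties:

- $c$ exceeds the maximum of $\bar g$ on the boundary of $\mathcal X$;
- $(a,x_0)\notin H:=H_c^{T_0}$ whenever $m(a)<0$.

Let $W=W_c(H)$, which contains $x_0$. Partition $\mathcal A\times\mathcal X$ into

$$K^+=\{s\in H:g(s)\ge-\eta\},\qquad K=\{s\notin H:g(s)\ge-\eta\},\qquad K^-=\{s:g(s)<-\eta\}.$$

We first show that the trajectories of pairs in $K$ move a definite distance away from $W$.

**Lemma 6.** *There is $\kappa>0$ such that $\operatorname{dist}(\phi_a^{T_0}x,W)\ge\kappa$ for all $(a,x)\in K$.*

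*Proof.* Let $s_j\in K$ converge to $s$, so that $g(s)\ge-\eta$. If $s$ were in $H$, rule (R1) would put $s_j$ in $H$ as soon as $d(s,s_j)\le\eta$. Hence $s\in K$, and $K$ is compact. It now suffices to show that the distance is positive at each point of $K$.

Suppose that it is zero at $(a,x)\in K$. Since $\bar g(x)\ge-\eta>c$, the state $x$ is interior to $\mathcal X$. Take an open ball $Y\subset\mathcal X$ about $x$ of radius at most $\eta/(2L_{\rm x})$.

The map $\phi_a^{T_0}$ is continuous and injective because $z_a$ is Lipschitz. By Brouwer's invariance of domain, a continuous injection from an open subset of $\mathbb R^\ell$ into $\mathbb R^\ell$ has open image. So $\phi_a^{T_0}(Y)$ meets $W$, say in $\phi_a^{T_0}x'$ with $x'\in Y$.

We have $g(a,x')\ge-3\eta/2\ge c$, so $(a,x')\in H$ by (R2). Also $g(a,x')-L_{\rm x}\|x-x'\|\ge-2\eta=c$, so $(a,x)\in H$ by (R1). This contradicts $(a,x)\in K$. ∎

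Let $\Gamma=\max_{i,x}\bar g_i(x)>0$, and define the twin by

$$\psi(x)=\max\Big\{-\eta,\ \Gamma-\frac{\Gamma+\eta}{\kappa}\operatorname{dist}(x,W)\Big\},\qquad\bar g_i'=\min\{\bar g_i,\psi\}.$$

These functions are Lipschitz, and $\bar g_i'=\bar g_i$ on $W$. We write $g'$ and $(g')^T$ for the trajectory constraints of the twin.

**Lemma 7.** *We have $g'=g$ on $K^+\cup K^-$ and $g'=-\eta$ on $K$. Moreover, property 1 of Theorem 3 holds.*

*Proof.* On $K^+$, Lemma 3 shows that every pair along the trajectory lies in $H$. These pairs have value at least $c$, so the trajectory lies in $W$ and $g'=g$. On $K^-$, the equality follows from $\psi\ge-\eta$. On $K$, both $\bar g$ and $\psi$ are at least $-\eta$ along the trajectory, and $\psi=-\eta$ at time $T_0$ by Lemma 6. Hence $(g')^T=g'=-\eta$ on $K$ for all $T\ge T_0$.

Outside $K$ we have $(g')^T-g'\le g^T-g$. This proves the claim about horizons. The seed lies in $K^+$, so its values are unchanged.

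It remains to check that $|g'(s)-g'(s')|\le d(s,s')$. This is immediate unless exactly one of the pairs, say $s$, lies in $K$. If $s'\in K^-$, then

$$0<g'(s)-g'(s')\le g(s)-g(s')\le d(s,s').$$

If $s'\in K^+$, then $s\notin H$ and (R1) give $g(s')-d(s,s')<c<-\eta$. Therefore

$$0\le g'(s')-g'(s)=g(s')+\eta<d(s,s').\qquad∎$$

In particular,

$$g'(s)\ge0\quad\Longrightarrow\quad s\in H.\tag{6}$$

**Lemma 8.** *Every experiment that is safe on the twin stays in $W$.*

*Proof.* Let $b$ be the final policy of the experiment. Given a time $t$, choose $t'\ge t$ after the last switch. Then $g'(b,x(t'))\ge0$, so $(b,x(t'))\in H$ by (6). The part of the experiment after time $t$ is a plan that hands over at this pair. Along it, $\bar g\ge\bar g'\ge0\ge c$. Hence $x(t)\in W$. ∎

To prove property 2, run the learner on both systems with the same internal randomness and the same noise. Consider the event that the run on the twin is safe throughout and returns no unsafe policy. It has probability at least $1-\delta$.

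On this event, all trajectories of that run lie in $W$ by Lemma 8. The two systems have the same dynamics and rewards, and their constraints agree on $W$. Every observation made on the twin therefore equals the one that the original system produces under the same actions. The learner's decisions depend only on its randomness and its observations so far, so the two runs coincide.

If they return a policy $\hat a$, then $g'(\hat a,x_0)\ge0$, and so $(\hat a,x_0)\in H$ by (6). By the choice of $H$, we have $m(\hat a)\ge0$. This proves Theorem 3. ∎
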